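# Minimax Rates for Multi-source Domain Adaptation near a Mixture of the Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a classifier can be selected for an unlabeled *target* whose feature distribution is within Wasserstein distance $\delta$ of a convex combination of $J$ labelled *sources*. This is the situation for which the MSDA-WJDOT method of Turrisi et al. was designed. We assume that the features lie in $[0,1]^d$ with $d\ge2$, that all domains share a Lipschitz regression function, and that the classifier is chosen from a finite list of Lipschitz functions. No density assumption is made. With $n$ samples per source and $m$ target samples, the worst-case minimax excess risk is

$$
\delta+\Big(\frac{\delta}{n\vee m}\Big)^{\frac1{d+1}}+\Big(\frac{\delta}{n^{1-1/d}}\Big)^{\frac1d}+\Big(\frac1{n\sqrt m}\Big)^{\frac1d}+n^{-\frac2d}+\frac1{\sqrt{n\wedge m}},
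$$

up to factors polylogarithmic in $n$, $m$, $J$ and the length of the list. The lower bound holds for every $J\ge2$ and uses the two constant classifiers. The upper bound is attained by convex programs that do not use $\delta$. For an exact mixture with $m=n$ and $d\ge3$, the rate is $n^{-3/(2d)}$. We construct such a problem on which MSDA-WJDOT has excess risk of order $n^{-1/d}$, however it is tuned.

## 1 Introduction

In multi-source domain adaptation (MSDA), a learner receives labelled data from several sources and unlabeled data from a target. Adaptation needs some link between these domains. A classical one is that the target is close to a mixture of the sources (Mansour et al., 2008). Turrisi et al. (2022) turned this link into an algorithm, MSDA-WJDOT, which fits the mixture weights and the classifier by minimizing an empirical Wasserstein distance.

In dimension $d\ge3$, an empirical measure of $n$ points is typically at Wasserstein distance $n^{-1/d}$ from its law. On the other hand, only $J$ weights are unknown, and Turrisi et al. present this as a statistical advantage over reweighting individual samples. If the target were a mixture with known weights, the risk of a classifier could be estimated at rate $n^{-1/2}$. We ask where the best achievable error lies between these two rates, and how it changes when the target is only close to a mixture.

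**Contributions** We answer both questions up to logarithms, for selection from a finite list under a shared Lipschitz regression function.

- Theorem 1 is a lower bound for every selection rule. The curse of dimensionality remains with two sources, an exact mixture and unlimited target data.
- Theorem 2 matches it for all $n$, $m$, $J$ and $\delta$. For exact mixtures and $d\ge4$, the exponent $1/d$ improves to $3/(2d)$ when $m=n$, and to $2/d$ when $m\ge n^2$. The number of sources enters only through $\log J$.
- Proposition 1 shows that MSDA-WJDOT can miss this improvement entirely.

**Notations** The feature space is $\mathcal G=[0,1]^d$, $d\ge2$, with the sup norm, and labels are in $\{0,1\}$. Source $j$ has feature marginal $\mu_j$ and provides $n$ labelled samples. The target has marginal $\mu_T$ and provides $m$ unlabeled samples. All samples are independent. For $\alpha$ in the simplex $\Delta^J$, let $\mu_\alpha=\sum_j\alpha_j\mu_j$. We write $\mu(\phi)=\int\phi\,d\mu$. The target risk of $f:\mathcal G\to[0,1]$ is $\varepsilon_T(f)=\mathbb E_T|Y-f(X)|$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d$, and $L=\log(3nmJ)$.

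## 2 Optimal Transport and MSDA

**Optimal Transport** For $r\ge1$, let $W_r^r(\mu,\nu)$ be the minimum of $\int\|x-x'\|^r\,d\gamma$ over the couplings $\gamma$ of $\mu$ and $\nu$. If $\phi$ is $k$-Lipschitz, then $|\mu(\phi)-\nu(\phi)|\le kW_1(\mu,\nu)$.

**Weighted Joint Distribution Optimal Transport** Let $\hat p_{S,j}$ be the empirical joint law of source $j$. Let $\hat p_T^f$ be the empirical law of $(X,f(X))$ on the target sample. Extending the single-source method of Courty et al. (2017), MSDA-WJDOT solves

$$
\min_{\alpha\in\Delta^J,\ f\in\mathcal H}\ \mathrm{OT}\Big(\hat p_T^f,\ \sum_j\alpha_j\hat p_{S,j}\Big), \tag{1}
$$

where $\mathrm{OT}$ is the optimal transport cost for $\beta\|x-x'\|^r+|y-y'|$. Turrisi et al. take $r=2$ in their algorithm and a metric cost in their analysis. They bound the target risk by the objective in (1) plus further terms, but do not ask how small the excess risk can be made.

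## 3 Minimax Multi-source DA

We first state the two bounds, then describe the algorithm, and finally compare with earlier work. The proofs are in the supplementary material.

### 3.1 Generalization Bounds

**Definition 1** (Near-mixture problems). For $\delta\in[0,1]$, a problem belongs to $\mathcal P(\delta)$ if

1. there is a $1$-Lipschitz function $\eta$ with $\mathbb P(Y=1\mid X=x)=\eta(x)$ in every domain;
2. $\min_{\alpha\in\Delta^J}W_1(\mu_\alpha,\mu_T)\le\delta$.

Some condition on the labels is needed, since unlabeled data cannot distinguish two sources with equal marginals and opposite labels.

**Definition 2** (Minimax excess risk). For a finite set $\mathcal H$ of $1$-Lipschitz functions from $\mathcal G$ to $[0,1]$, let

$$
\mathcal R(\mathcal H)=\inf_{\hat f}\ \sup_{\mathcal P(\delta)}\ \mathbb E\Big[\varepsilon_T(\hat f)-\min_{f\in\mathcal H}\varepsilon_T(f)\Big].
$$

The infimum is over all rules, possibly randomized, that return an element of $\mathcal H$.

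Set

$$
\rho=\delta+\Big(\frac{\delta}{n\vee m}\Big)^{\frac1{d+1}}+\Big(\frac{\delta}{n^{1-1/d}}\Big)^{\frac1d}+\Big(\frac1{n\sqrt m}\Big)^{\frac1d}+n^{-\frac2d}+\frac1{\sqrt{n\wedge m}}. \tag{2}
$$

**Theorem 1** (Lower bound). *Let $\mathcal H=\{0,1\}$ consist of the two constant classifiers. For all $J\ge2$, $n,m\ge1$ and $\delta\in[0,1]$,*

$$
\mathcal R(\mathcal H)\gtrsim \rho\,/\log^{4/d}(3nm).
$$

*The logarithm is lost only on the second and third terms of (2). In particular, it is absent when $\delta=0$.*

**Theorem 2** (Upper bound). *Let $\mathcal H$ be as in Definition 2, and put $H=\log(2|\mathcal H|)$. Algorithm 1 assigns signed weights $\omega_i$ to the source samples $(X_i,Y_i)$, using neither the labels nor $\delta$. On every problem in $\mathcal P(\delta)$,*

$$
\mathbb E\max_{f\in\mathcal H}\Big|\sum_i\omega_i|Y_i-f(X_i)|-\varepsilon_T(f)\Big|\ \lesssim\ L^3\rho+L\sqrt{\frac{H}{n\wedge m}}.
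$$

*Minimizing the weighted risk therefore gives the same bound on $\mathcal R(\mathcal H)$.*

For $d\ge4$, the rate simplifies as follows.

| Target sample | Order of $\rho$ |
|---|---|
| $m=n$ | $\delta+(\delta/n)^{1/(d+1)}+n^{-3/(2d)}$ |
| $m\ge n^2$ | $\delta+\delta^{1/d}\,n^{-(d-1)/d^2}+n^{-2/d}$ |

In both cases the rate is polynomially smaller than $n^{-1/d}$ exactly when $\delta$ is. The middle terms show that misspecification costs more than an additive $O(\delta)$. For instance, when $m=n$, no rule can guarantee an excess risk of order $\delta+n^{-1/d-c}$ for all $\delta$, with any fixed $c>0$. To see this, take $\delta=n^{-1/d-c}$ in Theorem 1.

### 3.2 The Reweighting Problem

The algorithm matches each target point to nearby source points. It then estimates the bias of this matching on a mixture of the sources. The bias comes from regions that contain no source point, so the mixture only has to fit the target there. Every source has little mass in each such region, and this is why the dependence on $J$ is logarithmic.

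**Grid and matching** To lighten notation, each source now has $3n$ samples, with $n\ge2$, and the target has $2m$. This changes $\rho$ by a constant factor, and Theorem 2 is trivial for smaller samples. Split the data into equal folds, with empirical feature measures $\hat\mu_j^1,\hat\mu_j^2,\hat\mu_j^3$ and $\hat\mu_T^1,\hat\mu_T^2$.

Draw $u$ uniformly in $[0,1)^d$, and subdivide the cube $[0,2)^d-u\supset\mathcal G$ dyadically down to level $D=\lceil\log_2n\rceil$. Level $\ell$ has $2^{\ell d}$ cells of side $2^{1-\ell}$. The $Jn$ points of the first source folds are called *anchors*. A cell is *empty* if it contains no anchor, and $U_\ell$ is the set of empty cells of level $\ell$.

Let $\pi(x,\cdot)$ be uniform on the anchors in the smallest non-empty cell containing $x$. For a measure $\mu$, the average $\mu\pi=\int\pi(x,\cdot)\,d\mu(x)$ is a weight vector on the anchors. We identify weight vectors with the measures that they define. For a function $\psi$, put $\pi\psi(x)=\int\psi\,d\pi(x,\cdot)$.

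**Comparing mixtures with the target** Let $M_k=\min(m,2^{kd})$. For a cell $Q$ of level $\ell$, with ancestors $Q^0\supset\dots\supset Q^\ell=Q$, define

$$
w(Q)=1+\sum_{k=0}^{\ell}M_k\,\hat\mu_T^1(Q^k),\qquad
\langle\nu,\nu'\rangle_\ell=n\sum_{Q\in U_\ell}\frac{\nu(Q)\nu'(Q)}{w(Q)}.
$$

Write $\|\cdot\|_\ell$ for the associated seminorm, and put $\lambda_\ell=2^{\ell(d-2)}/n$. The factor $w$ discounts a cell if the target concentrates near it at any scale.

**Algorithm 1** (Bias-corrected matching)

1. For each $\ell=1,\dots,D$, compute $\hat G_{ij}=\langle\hat\mu_i^2,\hat\mu_j^3\rangle_\ell$ and $\hat b_j=\langle\hat\mu_j^2,\hat\mu_T^2\rangle_\ell$. Let $\tilde G$ minimize $\max_{i,j}(\tilde G_{ij}^{1/2}-\hat G_{ij}^{1/2})^2$ over positive semidefinite matrices with nonnegative entries.
2. For each $\ell$, set $\hat F_\ell(\alpha)=\alpha^\top\tilde G\alpha-2\hat b^\top\alpha$ and $\Gamma_\ell=\hat F_\ell-\min_{\Delta^J}\hat F_\ell$.
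3. Let $(\hat k,\hat\alpha)$ minimize $\Psi(k,\alpha)=4^{-k}+\sum_{\ell=1}^k\lambda_\ell\Gamma_\ell(\alpha)$ over $0\le k\le D$ and $\alpha\in\Delta^J$.
4. Let $\hat v$ minimize $W_1(v,\hat\mu_T^2\pi)+\sqrt H\,|v|_2$ over probability vectors $v$ on the anchors.
5. Return $\omega=\hat v+\hat\mu^2_{\hat\alpha}-\hat\mu^2_{\hat\alpha}\pi$, where $\hat\mu^2_{\hat\alpha}=\sum_j\hat\alpha_j\hat\mu_j^2$.

Only the cells that contain data need to be stored. After enumerating $k$, the algorithm consists of $O(\log n)$ convex programs of polynomial size.

### 3.3 Related work

**Adaptation and matching** The guarantees of Redko et al. (2017), Courty et al. (2017) and Turrisi et al. (2022) contain empirical transport distances, which can be of order $n^{-1/d}$ even between identical domains. The combination rule of Mansour et al. (2008) uses the source densities, and the near-optimal bounds of Mansour et al. (2021) use target labels. Ben-David and Urner (2012) prove collision-based lower bounds for a single source with Lipschitz labels.

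Nearest-neighbour matching has bias of order $n^{-1/d}$ (Abadie and Imbens, 2006). For Lipschitz regression functions, Viel (2026, Theorem 1) obtains the error $m^{-1/2}+n^{-1/2}+n^{-1/d}$ under conditions on the densities. The faster rates in that work need more smoothness. Step 5 follows the idea of bias-corrected matching (Abadie and Imbens, 2011), with the mixture structure taking the place of extra smoothness.

**Distribution testing** The closest results concern testing. Gerber and Polyanskiy (2024) decide which of two sampled distributions on $K$ symbols generated a third sample. At constant separation, their trade-off gives the threshold $K\approx n\min(\sqrt m,n)$, which also underlies our rate at $\delta=0$. The exponents $3/(2d)$ and $2/d$ appear in two-sample and identity testing in $W_1$ (Do Ba et al., 2011; Deng et al., 2017). Aliakbarpour et al. (2019) fit a mixture of two sampled components by an unbiased quadratic statistic. Canonne et al. (2022) study tolerance in total variation. These works do not treat mixtures of a growing number of sampled components, labelled data, or the dependence on a misspecification measured in $W_1$.

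**Techniques** We borrow randomly shifted grids from Indyk and Thaper (2003). The weights $w$ are a multiscale form of flattening (Diakonikolas and Kane, 2016). The lower bounds use masking by heavy points (Valiant, 2011) and moment matching by duality (Lepski et al., 1999).

## 4 A Hard Example for MSDA-WJDOT

In the following example, the target equals the first source. The other sources are slightly displaced, but together they fit the target sample better.

**Proposition 1.** *Let $d\ge3$, $r\in\{1,2\}$, $\mathcal H=\{0,1\}$ and $n\ge n_0(d)$. The norm in (1) may be the sup norm or the Euclidean norm. There is a problem in $\mathcal P(0)$ with $J=100(n\wedge m)+1$ sources for which, with probability at least $0.7$, every minimizer of (1), for every $\beta\ge0$, has excess risk $\gtrsim(n\wedge m)^{-1/d}$.*

*If moreover $d>2r$ and $m\ge C_dn$, the same holds with at most $C_d$ sources, where $C_d$ is a sufficiently large constant.*

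For $m\asymp n$, Algorithm 1 has excess risk $O(n^{-3/(2d)}\log^3n)$ on these problems. Since the proposition holds for all $\beta$ at once, validating $\beta$ cannot close the gap.

## 5 Conclusion

Under a shared Lipschitz regression function, we determined up to logarithms how well one can select a classifier for a target near a mixture of the sources. The mixture assumption improves the exponent $1/d$ by a factor of at most two, and minimizing an empirical transport cost need not achieve any of this gain.

Our lower bound concerns rules that return a member of $\mathcal H$, and it uses discrete marginals. It does not address improper learning or smooth densities. The exact logarithmic factors and the dependence of the constants on $d$ remain open.

## References

- A. Abadie and G. Imbens. Large sample properties of matching estimators for average treatment effects. *Econometrica*, 2006.
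- A. Abadie and G. Imbens. Bias-corrected matching estimators for average treatment effects. *J. Bus. Econ. Stat.*, 2011.
- M. Aliakbarpour, R. Kumar and R. Rubinfeld. Testing mixtures of discrete distributions. *COLT*, 2019.
- S. Ben-David and R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. *ALT*, 2012.
- C. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.
- N. Courty, R. Flamary, A. Habrard and A. Rakotomamonjy. Joint distribution optimal transportation for domain adaptation. *NeurIPS*, 2017.
- S. Deng, W. Li and X. Wu. Wasserstein identity testing. arXiv:1710.10457, 2017.
- I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- K. Do Ba, H. L. Nguyen, H. N. Nguyen and R. Rubinfeld. Sublinear time algorithms for earth mover's distance. *Theory Comput. Syst.*, 2011.
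- N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Relat. Fields*, 2015.
- P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. *IEEE Trans. Inf. Theory*, 2024.
- P. Indyk and N. Thaper. Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*, 2003.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
- Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation with multiple sources. *NeurIPS*, 2008.
- Y. Mansour, M. Mohri, J. Ro, A. T. Suresh and K. Wu. A theory of multiple-source adaptation with limited target labeled data. *AISTATS*, 2021.
- I. Redko, A. Habrard and M. Sebban. Theoretical analysis of domain adaptation with optimal transport. *ECML PKDD*, 2017.
- R. Turrisi, R. Flamary, A. Rakotomamonjy and M. Pontil. Multi-source domain adaptation via weighted joint distributions optimal transport. *UAI*, 2022. arXiv:2006.12938.
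- P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 2011.
- S. Viel. Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027, 2026.

---

# Supplementary Material

Sections A.1, A.2 and A.3 prove Theorem 1, Theorem 2 and Proposition 1. Symbols introduced inside a proof are local to it.

## A Proofs

### A.1 Proof of Theorem 1

Put $\theta=\mu_T(\eta)-\frac12$. Choosing the wrong constant classifier costs $2|\theta|$.

**Lemma 1.** *Consider two priors on problems, indexed by $\pm$. Suppose that under each prior, with probability at least $0.9$, the problem is in $\mathcal P(\delta)$ and $\pm\theta\ge\theta_0$. If the two laws of the data are within total variation $1/2$, then $\mathcal R(\{0,1\})\ge0.3\,\theta_0$.*

*Proof.* For any rule, $\mathbb P_+(\hat f=0)+\mathbb P_-(\hat f=1)\ge1/2$. After the exceptional events are removed, one of these two probabilities is still at least $0.15$. ∎

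All constructions place the target and two sources on finitely many points of $[0,\frac12]^d$. Any further source is a point mass at $(1,\dots,1)$, where $\eta=\frac12$, and carries no information. On a grid of spacing $s\le\frac12$, any choice of values $\eta=(1+s\sigma)/2$ with $|\sigma|\le1$ extends to a $1$-Lipschitz function from $\mathcal G$ to $[0,1]$.

#### The terms $\delta$, $n^{-1/2}$ and $m^{-1/2}$

We apply Lemma 1 to three pairs of problems, where $c$ is a small constant.

- Both sources are at $0$, with $\eta(0)=\frac12$. The target is at $\frac\delta2e_1$, where $\eta=(1\pm\delta)/2$.
- All three domains are at $0$, with $\eta(0)=\frac12\pm c/\sqrt n$.
- The sources are at $0$ and $\frac12e_1$, where $\eta$ equals $\frac34$ and $\frac14$. The target is their mixture, with weight $\frac12\pm c/\sqrt m$ on the first.

The data laws coincide in the first pair, and Pinsker's inequality handles the other two. Since $\rho\lesssim1$, the term $n^{-1/2}$ lets us assume from now on that $n$ exceeds a large constant.

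#### The terms $(n\sqrt m)^{-1/d}$ and $n^{-2/d}$

The *type* $(a,b,q,\sigma)$ of a grid point gives its unnormalized masses under source 1, source 2 and the target, together with its value $\eta=(1+s\sigma)/2$. Its *source vector* is

$$
y=\big(a\eta,\ a(1-\eta),\ b\eta,\ b(1-\eta)\big).
$$

We use two pairs of laws on types, each law being uniform on two values.

| | sign $+$ | sign $-$ |
|---|---|---|
| I | $(1,0,1,1),\ (0,1,0,-1)$ | $(1,0,0,1),\ (0,1,1,-1)$ |
| II | $(1,2,1,-\frac13),\ (1,0,1,1)$ | $(2,1,1,\frac13),\ (0,1,1,-1)$ |

In both pairs, $q=a$ under $+$, $q=b$ under $-$, and $\pm\mathbb E[q\sigma]\ge\frac13$. In pair II, $\mathbb E(a,b,a\sigma,b\sigma)=(1,1,\frac13,-\frac13)$ under both signs. Hence $\mathbb Ey$ does not depend on the sign.

For a function $\phi$ on $\mathbb N^p$, let $\chi_u(\phi)=\sum_k\phi(k)^2/\prod_{l}\mathrm{Poi}_u(k_l)$.

**Lemma 2.** *Let $p\le4$. Let $\phi$ be the difference of two mixtures of product Poisson laws on $\mathbb N^p$, whose intensity vectors satisfy $|\lambda|_1\le\lambda_0\le1$. Take $i=1$, or $i=2$ if the two mixing laws have the same mean. Then $\sum_k|\phi(k)|\lesssim\lambda_0^i$. If $\lambda_0^2\le u\le100$, then also $\chi_u(\phi)\lesssim(\lambda_0^2/u)^i$.*

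*Proof.* The number $k!\,\phi(k)$ is the difference of two expectations of $e^{-|\lambda|_1}\lambda^k$. The Taylor terms of degree below $i$ cancel, so $|\phi(k)|\le2\lambda_0^{\max(|k|,i)}/k!$. Sum over $k$, using $1/\prod_l\mathrm{Poi}_u(k_l)=e^{pu}k!/u^{|k|}$. ∎

**The priors.** Let $N=n\vee m$ and $K=\lceil C_1n\min(\sqrt m,n)\rceil$, where $C_1$ is a large constant. Take $K$ grid points with spacing $s\asymp K^{-1/d}$, and draw their types independently.

- If $m\le n^2$, a point is *heavy* with probability $N/K$, and then has type $(K/N,K/N,K/N,0)$. If $m>n^2$, no point is heavy.
- Every other point is *light*. Its type is drawn from pair I if $m\le n$, and from pair II otherwise.

After normalization, the target equals one of the two sources. By Chebyshev's inequality, with probability at least $0.99$, the three total masses lie in $[K/2,3K]$ and $\pm\sum q\sigma\ge K/10$. On this event $\pm\theta\ge s/60$.

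**Poissonization.** At each point, observe independent Poisson counts with means $100ny/K$ for the sources and $100mq/K$ for the target. With probability at least $0.98$, the event above holds and these counts provide at least $n$, $n$ and $m$ observations. Random subsamples of those sizes then have the law of the original data. It is therefore enough to bound the total variation distance $\mathrm{TV}$ between the two laws of the counts by $0.4$.

Let $\phi$ be the difference between the two laws of the counts at a light point, and let $T_q=\mathrm{Poi}_{100mq/K}$. In pair II, $\phi=\phi_S\otimes T_1$, where $\phi_S$ satisfies Lemma 2 with $i=2$ and $\lambda_0=300n/K$.

**Case $m>n^2$.** Summing over the points gives $\mathrm{TV}\lesssim K(n/K)^2\le1/C_1$.

**Case $m\le n^2$.** The counts at a heavy point have law $P_0=\mathrm{Poi}_u^{\otimes4}\otimes\mathrm{Poi}_{u'}$, with $u=50n/N$ and $u'=100m/N$. Under either sign, the law of the counts at one point dominates $(N/K)P_0$. Subadditivity of the squared Hellinger distance gives

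$$
\mathrm{TV}^2\le\frac{K^2}{N}\sum_k\frac{\phi(k)^2}{P_0(k)}.
$$

If $n<m$, the sum equals $\chi_u(\phi_S)\chi_{100}(T_1)$. Since $\chi_{100}(T_1)\le e^{100}$, Lemma 2 bounds it by a constant times $n^2m^2/K^4$.

If $m\le n$, then $\phi=\frac12(A_1-A_2)\otimes(T_1-T_0)$, where $A_1$ and $A_2$ are the laws of the source counts for the two types of pair I. Apply Lemma 2 with $i=1$ to each factor. The sum is at most a constant times $(n^2/K^2)(mn/K^2)$.

The conditions $\lambda_0\le1$ and $\lambda_0^2\le u$ (or $u'$) hold for large $C_1$. In both subcases, $\mathrm{TV}^2\lesssim n^2m/K^2\le C_1^{-2}$.

Lemma 1 now yields $\mathcal R\gtrsim K^{-1/d}\gtrsim(n\sqrt m)^{-1/d}+n^{-2/d}$.

#### The two terms that couple $\delta$ with the sample sizes

The next lemma turns equality of means into equality of many moments, at the price of a small contamination.

**Lemma 3.** *Let $\mathcal C\subset\mathbb R_+^p$ be a finite union of closed rays from the origin, and let*

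$$
\mathcal K=\Big\{(v_1,\dots,v_S)\in\mathcal C^S:\ \sum_i|v_i|_1\le1\Big\}.
$$

*Let $\Lambda_\pm$ be laws on $\{v\in\mathcal C:|v|_1\le\frac1{2S}\}$ with equal means. For every integer $R\ge1$, there are $\epsilon\le2R^4/S$ and laws $\Xi_\pm$ on $\mathcal K$ such that the two laws $(1-\epsilon)\Lambda_\pm^{\otimes S}+\epsilon\,\Xi_\pm$ have the same moments up to degree $R$.*

*Proof.* Let $F$ be a polynomial of degree at most $R$ with $|F|\le1$ on $\mathcal K$. Fix all arguments but one in the supports of $\Lambda_\pm$, and call the resulting function $F_0$.

For $v$ in either support, the polynomial $x\mapsto F_0(xv)$ is bounded by $1$ on $[0,S]$. By Markov's inequality for polynomials, each differentiation multiplies its sup norm on $[0,S]$ by at most $2R^2/S$. Hence

$$
|F_0(v)-F_0(0)-\nabla F_0(0)\cdot v|\le2R^4/S^2.
$$

The affine part has the same expectation under $\Lambda_+$ and $\Lambda_-$. Replacing the $S$ arguments one at a time gives

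$$
\Big|\int F\,d(\Lambda_+^{\otimes S}-\Lambda_-^{\otimes S})\Big|\le4R^4/S.
$$

By the Hahn–Banach and Riesz theorems, this functional on polynomials of degree at most $R$ is represented by a signed measure $\xi$ on $\mathcal K$ of norm at most $4R^4/S$. Taking $F=1$ shows that its positive and negative parts have the same mass $e\le2R^4/S$. The laws $(\Lambda_+^{\otimes S}+\xi^-)/(1+e)$ and $(\Lambda_-^{\otimes S}+\xi^+)/(1+e)$ have the required properties. ∎

**Blocks.** Both constructions use $B$ blocks, each of mass $1/B$ in each of the three domains. A block consists of $S$ *slots* and one *reservoir* point, at which $\eta=\frac12$. The vector $v_i$ lists the conditional probabilities of the possible observations in slot $i$. Each domain puts the rest of its mass on the reservoir. If $v_i=0$, we set $\eta=\frac12$ on the slot.

The parameters $(v_1,\dots,v_S)$ of the blocks are drawn independently from the laws of Lemma 3, with $R=\lceil25\log(3B)\rceil$. A block drawn from $\Xi_\pm$ is *bad*. With probability at least $0.95$, the fraction of bad blocks is at most $20\epsilon$. We will take $S\ge C_2R^4$ with $C_2$ large, so that $\epsilon\le1/800$.

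In both constructions, at most $3B$ observations have a law that depends on the parameters. Their block indices are uniform and independent of the parameters. Some block receives more than $R$ of them with probability at most $B(3e/R)^R\le\frac12$. Given the indices, and outside this event, the likelihood in each block is a polynomial of degree at most $R$ in the parameters of that block. The two conditional laws of the data then coincide. Thus the total variation condition of Lemma 1 holds.

**The term $(\delta/N)^{1/(d+1)}$, with $N=n\vee m$.** We may assume $0<\delta\le N^{-1/d}$, since otherwise this term is at most $\delta$. Take

$$
B=N,\qquad S=\big\lceil C_2R^4(\delta N^{1/d})^{-d/(d+1)}\big\rceil .
$$

A slot is a pair of adjacent points in a grid of spacing $s\asymp(NS)^{-1/d}$.

For $o\in\{1,2\}$, give point $o$ of the pair the value $\eta=(1+s)/2$, and give the other point $\eta=(1-s)/2$. Put unit mass of source 1 on point $o$ and unit mass of source 2 on the other point. Put unit mass of the target with source 1 for the sign $+$, and with source 2 for the sign $-$. Let $v^{o,\pm}\in\mathbb R_+^{10}$ list the resulting masses of the eight labelled outcomes and the two unlabeled outcomes.

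Let $\mathcal C$ consist of the rays through these four vectors. Let $\Lambda_\pm$ be the law of $v^{o,\pm}/(6S)$ for uniform $o$. The two means agree, because the target is equally likely to occupy either point under both signs.

For every parameter in $\mathcal K$, the three domains give the same mass to each slot. A bad block therefore contributes at most $s/B$ to the $W_1$ distance between the target and either source, and at most $s/(2B)$ to $|\theta|$. On a good block, the target equals source 1 under $+$ and source 2 under $-$. Such a block contributes $\pm s/(12B)$ to $\theta$.

With probability at least $0.95$, it follows that $\pm\theta\ge s/24$ and

$$
\min_jW_1(\mu_j,\mu_T)\le20\epsilon s\lesssim R^4S^{-1-1/d}N^{-1/d}\le\delta/C_2 .
$$

For large $C_2$, Lemma 1 gives $\mathcal R\gtrsim s\gtrsim R^{-4/d}(\delta/N)^{1/(d+1)}$.

**The term $(\delta n^{1/d-1})^{1/d}$.** We may assume $0<\delta\le n^{-1/d}$, for the same reason. Take

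$$
B=\lceil n^{1/d}\rceil^d,\qquad S=\big\lceil C_2R^4/(\delta n^{1/d})\big\rceil .
$$

A slot is now a single point in a grid of spacing $s\asymp(nS)^{-1/d}$, and each block lies in a cube of side at most $n^{-1/d}$. The target marginal is fixed and gives conditional mass $1/(6S)$ to every slot. The target sample is therefore uninformative, whatever its size.

Let $\Lambda_\pm$ be the law of $y/(6S)$ under pair II. Let $\mathcal C$ consist of the rays through the four source vectors. Each ray determines $\sigma$.

On a good block, the target again equals source 1 under $+$ and source 2 under $-$. On a bad block, mass only has to move within the cube. With probability at least $0.95$,

$$
\min_jW_1(\mu_j,\mu_T)\le20\epsilon\,n^{-1/d}\le40\delta/C_2 .
$$

Moreover $\theta=s\bar\sigma/12$, where $\bar\sigma$ is the average of $\sigma$ over all slots. If all blocks were good, Chebyshev's inequality would give $\pm\bar\sigma\ge\frac14$ with probability at least $0.99$. The bad blocks change $\bar\sigma$ by at most $40\epsilon\le\frac1{20}$. Thus $\pm\theta\ge s/60$, and Lemma 1 gives

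$$
\mathcal R\gtrsim s\gtrsim R^{-4/d}(\delta n^{1/d-1})^{1/d}.
$$

In both constructions $R\lesssim\log(3nm)$. Taking the largest of the bounds proves Theorem 1. ∎

### A.2 Proof of Theorem 2

Fix $\alpha^*$ such that $\mu_*=\mu_{\alpha^*}$ satisfies $W_1(\mu_*,\mu_T)\le\delta$, and fix an optimal coupling $\gamma$. Write $\nu_\alpha=\mu_\alpha-\mu_*$.

For $k<D$, let $\gamma_k$ be the restriction of $\gamma$ to the pairs whose smallest common cell has level $k$, and let $|\gamma_k|$ be its mass. Put

$$
t=\sum_{k<D}2^{-k}|\gamma_k|.
$$

The shifted grid separates $x$ and $x'$ at level $k+1$ with probability at most $d\,2^k\|x-x'\|$. Therefore

$$
\mathbb Et\le dD\delta\lesssim L\delta. \tag{3}
$$

Each cell of level $k$ has $2^{(\ell-k)d}$ descendants of level $\ell$, and $M_k\le2^{kd}$. Therefore

$$
\sum_{Q\text{ of level }\ell}w(Q)\le(D+2)2^{\ell d}. \tag{4}
$$

At a given level $\ell$, let $G_{ij}=\langle\mu_i,\mu_j\rangle_\ell$ and $b_j=\langle\mu_j,\mu_T\rangle_\ell$. Let $n_Q$ be the number of anchors in $Q$.

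**Lemma 4.** *There is an event $E$ of probability at least $1-1/n$ on which the following bounds hold for all levels $\ell$, all cells $Q$ of level $\ell$, all $k\le\ell$, all $j$ and all $\alpha\in\Delta^J$:*

$$
\mu_j(Q)+\hat\mu_j^2(Q)\lesssim\frac{L(1+n_Q)}n,\qquad \mu_T(Q^k)\lesssim\frac{Lw(Q)}{M_k}. \tag{5}
$$

*For $\ell\ge1$, moreover,*

$$
|\alpha^\top(\tilde G-G)\alpha|\lesssim\frac{L\|\mu_\alpha\|_\ell}{\sqrt n}+\frac{L^2}n,\qquad b_j\lesssim\frac{Ln}{M_\ell},\qquad |\hat b_j-b_j|\lesssim\frac{L^2}{\sqrt{M_\ell}}. \tag{6}
$$

*Proof.* Let $0\le\phi\le A$, and let $\hat\mu$ be the empirical measure of $N$ draws from $\mu$. Bernstein's inequality implies that, with probability at least $1-2e^{-x}$,

$$
\big|\sqrt{\hat\mu(\phi)}-\sqrt{\mu(\phi)}\big|\le3\sqrt{Ax/N}. \tag{7}
$$

We condition on the grid and use (7) $O(Jn^d+J^2D)$ times, with $x$ a large multiple of $L$.

For indicators of cells, (7) shows that each of $\mu(Q)$ and $\hat\mu(Q)$ is at most twice the other plus $O(L/N)$. This gives (5), because $M_k\hat\mu_T^1(Q^k)\le w(Q)$ and $M_k\le m$.

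Now condition on the first folds. For a measure $\nu$, let $\phi_\nu$ equal $n\nu(Q)/w(Q)$ on each $Q\in U_\ell$, and zero elsewhere. Then $\langle\nu,\nu'\rangle_\ell=\nu'(\phi_\nu)$. By (5),

$$
\phi_{\mu_j}\lesssim L,\qquad \phi_{\hat\mu_j^2}\lesssim L,\qquad \phi_{\mu_T}\lesssim Ln/M_\ell .
$$

Apply (7) to $\hat\mu_i^2(\phi_{\mu_j})$. Then condition on the second source folds and apply it to $\hat\mu_j^3(\phi_{\hat\mu_i^2})$. This gives $|\hat G_{ij}^{1/2}-G_{ij}^{1/2}|\lesssim L/\sqrt n$. Since $G$ is feasible in Step 1, the same bound holds for $\tilde G$. Hence

$$
|\tilde G_{ij}-G_{ij}|\lesssim L\sqrt{G_{ij}/n}+L^2/n.
$$

Average with the weights $\alpha_i\alpha_j$. Jensen's inequality gives the first part of (6).

The bounds on $\phi_{\mu_j}$ and $\phi_{\mu_T}$ give $b_j\lesssim L\min(1,n/M_\ell)$. Applying (7) to $\hat\mu_j^2(\phi_{\mu_T})$ and then to $\hat\mu_T^2(\phi_{\hat\mu_j^2})$ gives $|\hat b_j^{1/2}-b_j^{1/2}|\lesssim L/\sqrt{M_\ell}$. The rest of (6) follows. ∎

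The next lemma controls the effect of misspecification. Put

$$
\kappa_\ell=n^{1/d}+\frac{2^\ell n}{n\vee m},\qquad z_\ell=L^2\big(M_\ell^{-1/2}+n^{-1}+t\kappa_\ell\big).
$$

Below, $C$ denotes constants that depend only on $d$.

**Lemma 5.** *On $E$, if $\nu=\mu_*$ or $\nu=\nu_\alpha$, then*

$$
|\langle\nu,\mu_*-\mu_T\rangle_\ell|\le\tfrac14\|\nu\|_\ell^2+CL^2t\kappa_\ell .
$$

*Proof.* For $Q\in U_\ell$ and $k<\ell$, let $e_k(Q)$ be the $\gamma_k$-mass of the pairs with an endpoint in $Q$. Then

$$
|\mu_*(Q)-\mu_T(Q)|\le\sum_{k<\ell}e_k(Q),\qquad \sum_Qe_k(Q)\le2|\gamma_k|.
$$

Both endpoints of such a pair lie in $Q^k$, so $e_k(Q)\le\mu_T(Q^k)\lesssim Lw(Q)/M_k$. Since $Q$ is empty, we also have $|\nu(Q)|\lesssim L/n$.

For $x,e\ge0$, we have $xe\le x^2/(4D)+e\min(De,x)$. Hence

$$
\frac{n|\nu(Q)|e_k(Q)}{w(Q)}\le\frac{n\,\nu(Q)^2}{4Dw(Q)}+CL^2e_k(Q)\min\Big(\frac n{M_k},1\Big).
$$

Sum over $Q$ and $k$, and use

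$$
2^k\min\Big(\frac n{M_k},1\Big)\le2^k\min(n2^{-kd},1)+2^k\min\Big(\frac nm,1\Big)\le\kappa_\ell .\qquad∎
$$

**Lemma 6.** *On $E$, we have $\Gamma_\ell(\alpha^*)\lesssim z_\ell$, and $\|\nu_\alpha\|_\ell^2\lesssim\Gamma_\ell(\alpha)+z_\ell$ for every $\alpha\in\Delta^J$.*

*Proof.* We drop the index $\ell$. Write $\|\mu_*\|^2=b^\top\alpha^*+\langle\mu_*,\mu_*-\mu_T\rangle$. By (6) and Lemma 5,

$$
\|\mu_*\|^2\lesssim Ln/M+L^2t\kappa ,
$$

and so $L\|\mu_*\|/\sqrt n\lesssim z$.

Let $F(\alpha)=\alpha^\top G\alpha-2b^\top\alpha$. Using (6), the bound $\|\mu_\alpha\|\le\|\mu_*\|+\|\nu_\alpha\|$ and Young's inequality, we get

$$
|\hat F(\alpha)-F(\alpha)|\le\tfrac14\|\nu_\alpha\|^2+Cz .
$$

Lemma 5 also gives

$$
F(\alpha)-F(\alpha^*)=\|\nu_\alpha\|^2+2\langle\nu_\alpha,\mu_*-\mu_T\rangle\ge\tfrac12\|\nu_\alpha\|^2-Cz .
$$

Thus $\hat F(\alpha)-\hat F(\alpha^*)\ge\frac14\|\nu_\alpha\|^2-Cz$ for every $\alpha$. Minimizing over $\alpha$ gives the first claim. The left side is at most $\Gamma(\alpha)$, which gives the second. ∎

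**Lemma 7.** *With the supremum taken over $2$-Lipschitz functions $\psi:\mathcal G\to[0,1]$,*

$$
\mathbb E\sup_\psi|\nu_{\hat\alpha}(\psi-\pi\psi)|\lesssim L^3\rho .
$$

*Proof.* Let $g=\psi-\pi\psi$. Define $g_\ell$ to be zero on the non-empty cells of level $\ell$. On each empty cell that meets $\mathcal G$, let it equal the value of $g$ at one fixed point of that cell.

We have $|g-g_\ell|\le4\cdot2^{-\ell}$. Indeed, on a non-empty cell the measure $\pi(x,\cdot)$ stays inside the cell, and on an empty cell $\pi\psi$ is constant. Also $g_0=0$. The difference $g_\ell-g_{\ell-1}$ is constant on each cell of level $\ell$, and it vanishes on the non-empty ones. For every $k\le D$, it follows that

$$
|\nu_{\hat\alpha}(g)|\lesssim2^{-k}+\sum_{\ell=1}^k2^{-\ell}\sum_{Q\in U_\ell}|\nu_{\hat\alpha}(Q)|.
$$

Apply Cauchy–Schwarz over the levels, and then over the cells using (4):

$$
\nu_{\hat\alpha}(g)^2\lesssim4^{-k}+L^2\sum_{\ell=1}^k\lambda_\ell\|\nu_{\hat\alpha}\|_\ell^2. \tag{8}
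$$

Let

$$
h=\Big(\frac t{n\vee m}\Big)^{\frac1{d+1}}+\big(tn^{1/d-1}\big)^{\frac1d}+(n\sqrt m)^{-\frac1d}+n^{-\frac2d}+n^{-\frac12}.
$$

Let $k^*$ be the largest $k\le D$ with $2^{-k}\ge h$, or $0$ if there is none. Since $h\ge2^{-D}$, we have $2^{-k^*}\le2h$. For $1\le\ell\le k^*$, put $s=2^{-\ell}\ge h$. Then

$$
\frac{\lambda_\ell z_\ell}{L^2}\le s^{2-d}\Big(\frac1{n\sqrt m}+\frac1{n^2}+tn^{1/d-1}\Big)+\frac{s^{1-d}\,t}{n\vee m}+\frac{s^{2-d/2}}n .
$$

The first term is at most $3s^{2-d}h^d\le3h^2$. The second is at most $s^{1-d}h^{d+1}\le h^2$. The third is at most $1/n\le h^2$ if $d\le4$, and at most $s^{2-d/2}h^{d/2}\le h^2$ if $d>4$. Therefore $\sum_{\ell\le k^*}\lambda_\ell z_\ell\lesssim L^3h^2$.

On $E$, Lemma 6 now gives $\Psi(\hat k,\hat\alpha)\le\Psi(k^*,\alpha^*)\lesssim L^3h^2$. Take $k=\min(\hat k,k^*)$ in (8). By Lemma 6 and the fact that $\Gamma_\ell\ge0$,

$$
\nu_{\hat\alpha}(g)^2\lesssim L^2\Big(\Psi(\hat k,\hat\alpha)+4^{-k^*}+\sum_{\ell\le k^*}\lambda_\ell z_\ell\Big)\lesssim L^5h^2 .
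$$

By (3) and Jensen's inequality, $\mathbb Eh\lesssim\sqrt L\,\rho$. The complement of $E$ contributes $O(1/n)$. ∎

*Proof of Theorem 2.* We proceed in three steps.

**Stability of the matching.** Let $\tau(x,x')$ be the side of the smallest cell containing both $x$ and $x'$. If this cell is empty, then $\pi(x,\cdot)=\pi(x',\cdot)$. Otherwise both measures are supported in it. Hence $\tau(x,x')$ bounds both $\|x-x'\|$ and $W_1(\pi(x,\cdot),\pi(x',\cdot))$. By (3),

$$
\mathbb E\int\tau\,d\gamma\le2\,\mathbb Et+2/n\lesssim L\delta+1/n. \tag{9}
$$

**Size of the weights.** For any probability measure $\mu$, the weight that $\mu\pi$ gives to an anchor is at most $\sum_Q\mu(Q)/n_Q$, where $Q$ ranges over the $D+1$ cells containing that anchor. For $\mu=\mu_j$ and $\mu=\hat\mu_j^2$, this is $O(L^2/n)$ on $E$, by (5). These are probability vectors, so on $E$,

$$
|\mu_*\pi|_2+|\hat\mu_{\hat\alpha}^2\pi|_2\lesssim L/\sqrt n .
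$$

For the analysis, pair each point of the second target fold with a draw from $\mu_*$ according to $\gamma$. Let $\hat\mu_*$ be the empirical measure of these $m$ draws. Given the anchors and the grid, $|\hat\mu_*\pi|_2^2$ has mean at most $|\mu_*\pi|_2^2+1/m$. In addition, $\mathbb EW_1(\hat\mu_*\pi,\hat\mu_T^2\pi)$ is bounded by (9).

Compare $\hat v$ with the candidate $\hat\mu_*\pi$ in Step 4, and use $|\hat\mu_{\hat\alpha}^2|_2\le n^{-1/2}$. This gives

$$
\mathbb E\Big[W_1(\hat v,\hat\mu_T^2\pi)+\sqrt H\,|\omega|_2\Big]\lesssim L\delta+L\sqrt{\frac H{n\wedge m}}. \tag{10}
$$

**The error.** The conditional risk of $f$ is $\psi_f=\eta+f-2\eta f$. It is $2$-Lipschitz and takes values in $[0,1]$. Given the features and the grid, $\omega$ is fixed and the labels are independent. By Hoeffding's maximal inequality, replacing each $|Y_i-f(X_i)|$ by $\psi_f(X_i)$ changes the expected maximal error by $O(\sqrt H\,\mathbb E|\omega|_2)$. This is controlled by (10).

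With $g_f=\psi_f-\pi\psi_f$, what remains is

$$
\begin{aligned}
\omega(\psi_f)-\mu_T(\psi_f)={}&(\hat v-\hat\mu_T^2\pi)(\psi_f)+(\hat\mu_T^2-\mu_T)(\pi\psi_f)+(\hat\mu_{\hat\alpha}^2-\mu_{\hat\alpha})(g_f)\\
&+\nu_{\hat\alpha}(g_f)+(\mu_*-\mu_T)(g_f).
\end{aligned}
$$

We bound the expected maximum over $f$ of the absolute value of each term.

1. The first is at most $2W_1(\hat v,\hat\mu_T^2\pi)$, which is controlled by (10).
2. The second contributes $O(\sqrt{H/m})$, because $\pi$ is independent of the second folds.
3. The third is at most $\max_j|(\hat\mu_j^2-\mu_j)(g_f)|$, and contributes $O(\sqrt{(H+\log J)/n})$.
4. The fourth contributes $O(L^3\rho)$, by Lemma 7.
5. The fifth is at most $4\int\tau\,d\gamma$, which is controlled by (9).

Adding these bounds proves the inequality. The excess risk of the weighted risk minimizer is at most twice the maximal error. ∎

### A.3 Proof of Proposition 1

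Let $N=n\wedge m$, and take $100N$ points of a grid in $[0,\frac12]^d$ with spacing $s\asymp N^{-1/d}$. Source 1 and the target are both uniform on these points. For each grid point $x$, add a source equal to the point mass at $x+\frac s8e_1$.

Put $a=s/32$. Set $\eta=\frac12+a$ on the grid and $\eta=\frac12-3a$ on the shifted grid. These values are $1$-Lipschitz, so the problem is in $\mathcal P(0)$. The classifier $0$ has excess risk $2a\asymp N^{-1/d}$.

Write $\hat\mu_j$ and $\hat\mu_T$ for the empirical measures of the full samples. Each of the following events has probability at least $0.9$.

1. *In every source, the average label is within $a/2$ of its mean.* This follows from Hoeffding's inequality, because $na^2\gtrsim n^{1-2/d}$ and $\log J\lesssim\log n$.
2. *The overlap $\sum_x\min(\hat\mu_1(x),\hat\mu_T(x))$ is at most $0.1$.* The overlap is at most the mass that one sample gives to the support of the other. The smaller sample has $N$ points, so the mean overlap is at most $0.01$.
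3. *Some $\alpha'$ with $\alpha'_1=0$ satisfies $W_r(\hat\mu_{\alpha'},\hat\mu_T)\le s/4$.* It suffices to weight the point masses by the target frequencies.

Assume that all three events hold. Let $\bar y_\alpha$ be the $\alpha$-weighted average label. For a constant classifier, the label cost does not depend on the coupling. The objective in (1) is therefore $\beta W_r^r(\hat\mu_\alpha,\hat\mu_T)$ plus $\bar y_\alpha$ for $f=0$, and the same transport term plus $1-\bar y_\alpha$ for $f=1$. We show that no pair $(\alpha,1)$ is a minimizer.

If $\alpha_1<\frac12$, then $\bar y_\alpha<\frac12$ by the first event. So $(\alpha,0)$ is strictly better.

If $\alpha_1\ge\frac12$, the second event forces mass at least $0.4$ to move a distance of at least $s$. The objective at $(\alpha,1)$ is then at least $0.4\beta s^r+\frac12-\frac32a$. The objective at $(\alpha',0)$ is at most $\beta(s/4)^r+\frac12-\frac52a$, which is strictly smaller.

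This proves the first statement.

For the second, let each of the sources $2,\dots,J$ be uniform on the shifted grid, and let $\alpha'$ be uniform on these sources. Only the third event needs a new argument. When $d>2r$, the empirical measure of $k$ draws from any law $\mu$ on the cube satisfies $\mathbb EW_r^r(\hat\mu,\mu)\lesssim k^{-r/d}$ (Fournier and Guillin, 2015, Theorem 1). Hence, with probability at least $0.9$,

$$
W_r(\hat\mu_{\alpha'},\hat\mu_T)\le\frac s8+C\big((J-1)n\big)^{-1/d}+Cm^{-1/d}.
$$

The right side is at most $s/4$ once $J$ and $m/n$ exceed a constant that depends only on $d$. ∎
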